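# Cluster size thresholds for selecting design-dependent random effects in linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment estimators built from cluster-by-cluster least squares need no model for the random effects given the design, but they need more observations per cluster than there are candidate effects. We ask how small the clusters can be if this freedom is kept. We consider $s$ active effects among $q\ge s^2$ polynomially many candidates, standard Gaussian covariates, sub-Gaussian effects and errors, and clusters of size $n\sim\kappa s$. The active effects have second moments bounded away from zero. They may depend arbitrarily on the active covariates, while the inactive covariates are independent of both. For every $\kappa>1$, exhaustive search is consistent with $\log^3q$ clusters. Efficient selection is governed by an explicit sequence $\kappa_1,\kappa_2,\ldots=4,3,9/4,2,16/9,\ldots$ decreasing to one. If $\kappa>\kappa_{d+1}$, a polynomial-time procedure is consistent with $s^d$ clusters, up to logarithmic factors. If $\kappa<\kappa_d$, there are conditionally centered random effects that polynomials of logarithmic degree cannot detect with fewer than $s^d$ clusters, again up to logarithmic factors.

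*AMS subject classifications:* 62J05, 62H12, 60B20

*Keywords:* Random effect selection; Correlated random coefficients; Cluster size; Marchenko–Pastur law; Low-degree polynomials

## 1. Introduction

In longitudinal and survey data, the effect of a covariate often differs from one cluster to another. The way it differs may be related to the covariates themselves. For example, the units that receive the most variable treatments need not be those with typical responses to treatment. In this paper we study the selection of random effects when this relation is left unspecified and the clusters are small.

Most selection methods for mixed models take the covariance of the random effects to be the same for every design. This is true of penalized likelihood methods [8,16] and of methods based on second-moment equations [1,11]. Peng and Lu [23] start instead from the least squares estimate of the random effect vector $b_i$ within cluster $i$. Given the fixed effects, this estimate equals $b_i+(Z_i^TZ_i)^{-1}Z_i^T\epsilon_i$. Its second moment can be corrected for noise whatever the law of $b_i$ given the design $Z_i$. The same observation underlies the theory of correlated random coefficients [2,9,10].

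The cost is that each cluster must have more observations than the number $q$ of candidate effects. Peng and Lu suggest that an $L_1$ penalty might extend their method to smaller clusters when only $s\ll q$ effects are active. This raises a question: *how large must a cluster be, relative to $s$, if selection is to remain free of a model for the random effects given the design?*

For coefficients chosen independently of a Gaussian design, the problem is well understood. Park et al. [22] analyzed exhaustive search. Ramesh et al. [24] showed that marginal screening needs only $O(\log q)$ clusters of size proportional to $s$, when the nonzero coefficients have comparable magnitudes. Their proofs use the independence. Dependence on the design has been studied in a single regression. Chen et al. [12] separate the oblivious and adaptive models of variable selection there. Stojnic [26] gives worst-case thresholds for $\ell_2/\ell_1$ minimization with a dense Gaussian matrix, which amount to about four measurements per nonzero entry for long blocks and low sparsity. To our knowledge, the question above has not been addressed.

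We answer it for standard Gaussian covariates, when the inactive covariates are independent of the effects and the active covariates. The full assumptions are conditions (A)–(D) below. Let $\kappa$ be the limiting ratio of the cluster size to $s$. Exhaustive search needs only $\log^3q$ clusters for every $\kappa>1$. Our polynomial-time procedure needs the following numbers of clusters, up to powers of $\log q$.

| $\kappa$ | $(4,\infty)$ | $(3,4)$ | $(9/4,3)$ | $(2,9/4)$ | $(16/9,2)$ | $\cdots$ |
|---|---|---|---|---|---|---|
| Clusters | $1$ | $s$ | $s^2$ | $s^3$ | $s^4$ | $\cdots$ |

We prove that every exponent and every breakpoint in this table is sharp for detection by polynomials of logarithmic degree. In this sense, a small reduction in cluster size can multiply the required number of clusters by $s$, and this happens infinitely often as $\kappa\downarrow1$. The lower bound is a theorem about polynomials. It is not a lower bound for all polynomial-time algorithms.

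Several ideas in the proofs come from earlier work. The low-degree framework is surveyed in [21] and applied to mixed sparse regression in [3]. Hiding a signal while preserving a spectrum is the idea of spectral planting [5,6]. Moment matching by quadrature was used for lower bounds in [14], and polynomials that are positive on a limiting spectrum were used as tests in [7]. Our comparison with an oracle run follows Tropp and Gilbert [28].

Section 2 presents the selection procedure and its consistency. Section 3 constructs the random effects that give the lower bound. Section 4 is a discussion, and all proofs are in the Appendix.

## 2. A distribution-free selection procedure for small clusters

Consider the linear mixed model
$$\tilde Y_i=X_i\beta+\tilde Z_ib_i+\tilde\epsilon_i,\qquad i=1,\dots,m,$$
where cluster $i$ has $n_i$ observations, $X_i$ is nonrandom and $b_i\in\mathbb R^q$. We do not require $Eb_i=0$, so a fixed effect of a column of $\tilde Z_i$ is included in $b_i$.

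Suppose that $n=n_i-\operatorname{rank}X_i$ is the same for all $i$, and call it the cluster size. Let $W_i$ be an $n_i\times n$ matrix with orthonormal columns and $W_i^TX_i=0$. Multiplying by $W_i^T$ gives
$$Y_i=Z_ib_i+\epsilon_i,\qquad Y_i\in\mathbb R^n,\quad Z_i\in\mathbb R^{n\times q}. \tag{2.1}$$
We write $Z_{ik}$ for a column of $Z_i$, $Z_{iA}$ for the columns indexed by $A$, and $P_{iA}$ for the projection onto their span.

### 2.1. An iterative procedure to select random effects

Fix an integer $d\ge0$, and put $t=d+1$ and $L=\log q$. The procedure maintains a selected set $A$, which is initially empty.

Given $A$, let $n_A=n-|A|$. Let the columns of the $n\times n_A$ matrix $U_i$ be an orthonormal basis of the range of $I-P_{iA}$, computed from $Z_{iA}$ alone. Define
$$u_i=U_i^TY_i,\qquad z_{ik}=U_i^TZ_{ik}\quad(k\notin A),\qquad \rho=\max_i\|u_i\|.$$

**Step 1.** Flag $k$ if $|z_{ik}^Tu_i|>L\rho$ for some $i$. Flag both $k$ and $l\ne k$ if $|z_{ik}^Tz_{il}|>L\sqrt n$ for some $i$. If any index is flagged, add all flagged indices to $A$ and repeat Step 1.

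**Step 2.** Consider a word $w=(k_1,\dots,k_j)$ of indices outside $A$, with $1\le j\le t$. Let $T(w)$ be its set of distinct letters and $v=|T(w)|$. Put
$$F_w(u,z)=n^{v-j}\,u^Tz_{k_1}z_{k_1}^T\cdots z_{k_j}z_{k_j}^Tu .$$
Let $E_k$ denote integration of $z_k$ against $\mathcal N(0,I_{n_A})$. For nonempty $B\subseteq T(w)$, define the Hoeffding component and its average by
$$F_{w,B}=\prod_{k\in B}(1-E_k)\prod_{k\in T(w)\setminus B}E_k\;F_w,\qquad \bar F_{w,B}=\frac1m\sum_{i=1}^mF_{w,B}(u_i,z_i). \tag{2.2}$$
Flag all of $B$ if $|\bar F_{w,B}|>\rho^2/L^2$. If any index is flagged, add all flagged indices to $A$ and return to Step 1.

The procedure stops when neither step flags an index, or when $|A|\ge n$. Its output is $\hat S_d=A$.

**Comment.** A one-letter word gives the marginal statistic $(z_k^Tu)^2-\|u\|^2$. The word $(k,l)$ with $B=\{k,l\}$ gives $u^T(z_kz_k^T-I)(z_lz_l^T-I)u$. By Wick's formula, every $F_{w,B}$ is an explicit polynomial in inner products with a bounded number of terms. The procedure therefore takes $O(mn(nq^2+q^{d+1}))$ arithmetic operations. It uses neither $s$ nor the error variance.

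### 2.2. Asymptotic properties

**Notation.** For $r=1,2,\ldots$, let
$$\kappa_{2r-1}=\Big(1+\frac1r\Big)^2,\qquad \kappa_{2r}=1+\frac2r. \tag{2.3}$$
This sequence decreases strictly, and $\kappa_d-1\sim4/d$.

For $0<\gamma<1$, put $\lambda_\pm=(1\pm\sqrt\gamma)^2$ and $I_\gamma=[\lambda_-,\lambda_+]$. The Marchenko–Pastur law $\mu_\gamma$ has mass $1-\gamma$ at zero and density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi x)$ on $I_\gamma$.

**Regularity conditions.** Here $K$ is an arbitrary fixed constant.

(A) The clusters are independent. The entries of $Z_i$ are i.i.d. $\mathcal N(0,1)$. The errors $\tilde\epsilon_{ij}$ are i.i.d. and independent of the designs and effects. They have mean zero, variance $\sigma^2$ and sub-Gaussian norm at most $K$.

(B) There is a set $S$ of size $s$ such that $b_{ik}=0$ for $k\notin S$. For $k\in S$, we have $Eb_{ik}^2\ge1$, and $b_{ik}$ has sub-Gaussian norm at most $K$.

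(C) The inactive columns $Z_{iS^c}$ are independent of $(Z_{iS},b_i)$.

(D) As $s\to\infty$, we have $n/s\to\kappa\in(1,\infty)$, $s^2\le q\le s^K$ and $m\le s^K$.

**Comment.** Condition (B) concerns only the marginal law of each coordinate. The dependence among the effects, and their dependence on $Z_{iS}$, are unrestricted.

Selection is impossible under (A)–(C) when $\kappa<1$. To see this, let $g_i$ be independent standard Gaussian vectors. Take $b_{iS}=C\sqrt s\,Z_{iS}^+g_i$ when $Z_{iS}$ has singular values of order $\sqrt s$ and $\|g_i\|^2\le2n$, and take $b_{iS}=0$ otherwise. Except with exponentially small probability, $Y_i=C\sqrt s\,g_i+\epsilon_i$, which carries no information about $S$.

For $\kappa>1$, very few clusters are needed if computing time is ignored.

**Proposition 2.1.** *Assume (A)–(D) and $m\ge L^3$. With probability tending to one, $S$ is the unique minimizer of*
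$$\mathrm{RSS}(A)=\sum_{i=1}^m\|(I-P_{iA})Y_i\|^2$$
*over sets $A$ of size $s$.*

The numbers (2.3) arise from the following moment problem.

**Lemma 2.1.** *Let $\kappa>1$, $\gamma=1/\kappa$ and $d\ge1$.*

(a) *If $\kappa<\kappa_d$, then $\int\pi\,d\mu_\gamma>0$ for every nonzero polynomial $\pi$ of degree at most $d$ that is nonnegative on $I_\gamma$.*

(b) *If $\kappa>\kappa_d$, then some such polynomial has $\int\pi\,d\mu_\gamma<0$.*

**Theorem 2.1.** *Assume (A)–(D), and let $d\ge0$ be fixed. If $\kappa>\kappa_{d+1}$ and $m\ge s^dL^{6d+13}$, then $P(\hat S_d=S)\to1$.*

**Comment.** Relative to $Z_{iS}Z_{iS}^T/n$, a vector independent of the design has spectral measure close to $\mu_\gamma$. A vector $Z_{iS}b_{iS}$ has no spectral mass at zero, however $b_{iS}$ is chosen. Lemma 2.1 determines how many moments are needed to be sure of noticing the missing atom.

On the event $\hat S_d=S$, the selected model has fewer effects than observations per cluster. The moment estimators of [23] can then be computed for (2.1), and they coincide with the estimators that use the true model.

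## 3. Hiding random effects from low-degree statistics

In this section there are no fixed effects. We fix $d\ge1$ and $1<\kappa<\kappa_d$, and put $\gamma=1/\kappa$ and $\mu=\mu_\gamma$.

### 3.1. A construction of design-dependent random effects

We move a Gaussian vector into the span of the active covariates while preserving its spectral moments up to order $d$. The design is left unchanged.

**Lemma 3.1.** *There is a partition of $I_\gamma$ into intervals $I_1,\dots,I_N$ of equal length such that the matrix*
$$\bar V_{ka}=\frac1{\mu(I_a)}\int_{I_a}x^k\,d\mu,\qquad 0\le k\le d,\quad 1\le a\le N,$$
*has rank $d+1$, and $\bar V\bar r=(\int x^k\,d\mu)_{k=0}^d$ for some $\bar r$ with strictly positive entries.*

Put $\bar\eta_a=(\bar r_a-\mu(I_a))/(1-\gamma)$. Then $\bar V\bar\eta=e_0$, where $e_0=(1,0,\dots,0)^T$. Extend the two outer intervals so that the intervals partition $(0,\infty)$.

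Let $Z\in\mathbb R^{n\times s}$ and $g\in\mathbb R^n$ be independent and standard Gaussian, and let $M=ZZ^T/n$. Let $\Pi_0$ be the projection onto $\ker M$, and let $\Pi_a$ be the spectral projection of $M$ for $I_a$. For $0\le a\le N$, define
$$\nu_a=\operatorname{rank}\Pi_a,\qquad R_a=\|\Pi_ag\|^2,\qquad \omega_a=\Pi_ag/\sqrt{R_a},$$
with $\omega_a=0$ if $\nu_a=0$. Put $V_{ka}=\omega_a^TM^k\omega_a$ for $0\le k\le d$ and $1\le a\le N$.

Fix a small $\delta>0$. Let $\mathcal G_1$ be the event that

- the nonzero eigenvalues of $M$ lie in $[\lambda_-/2,2\lambda_+]$;
- $|\nu_a/n-\mu(I_a)|\le\delta$ for $1\le a\le N$;
- $\|V-\bar V\|\le\delta$.

Let $\mathcal G=\mathcal G_1\cap\{|R_a-\nu_a|\le\delta\nu_a\text{ for }0\le a\le N\}$. On $\mathcal G_1$, put
$$(\eta_1,\dots,\eta_N)^T=\bar\eta+V^+(e_0-V\bar\eta),\qquad \eta_0=-1.$$
On $\mathcal G$, define for $0\le\theta\le1$
$$R_a(\theta)=R_a+\theta R_0\eta_a,\qquad y_\theta=\sum_{a=0}^N\sqrt{R_a(\theta)}\,\omega_a. \tag{3.1}$$
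Finally, let $y=y_1$ on $\mathcal G$ and $y=0$ otherwise, and set
$$b=\varsigma Z^+y,\qquad \varsigma^2=s/E\|Z^+y\|^2. \tag{3.2}$$

**Lemma 3.2.** *For sufficiently small $\delta$ and all large $s$, the construction is well defined and $P(\mathcal G^c)\le e^{-cs}$. Moreover,*
$$Zb=\varsigma y,\qquad \varsigma^2\asymp s,\qquad E(b\mid Z)=0,\qquad Ebb^T=I_s,$$
*and the coordinates of $b$ have bounded sub-Gaussian norms.*

### 3.2. Asymptotic properties

Let $\mathbb P_S$ be the law of $m$ independent clusters from (2.1) in which $(Z_{iS},b_{iS})$ is distributed as $(Z,b)$. The other effects are zero, and the other columns and the errors are independent standard Gaussians. By Lemma 3.2, this law satisfies (A)–(C). Let $\mathbb P$ be the average of $\mathbb P_S$ over all sets $S$ of size $s$.

Let $\mathbb Q$ be the model without random effects in which $Y_i\sim\mathcal N(0,(1+\varsigma^2)I_n)$ is independent of the Gaussian design. The degree-$\Delta$ advantage is
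$$\mathrm{Adv}_\Delta=\sup_f\frac{|E_{\mathbb P}f-E_{\mathbb Q}f|}{\sqrt{\operatorname{Var}_{\mathbb Q}f}},$$
where $f$ ranges over nonconstant polynomials of degree at most $\Delta$ in all entries of $(Y_i,Z_i)_{i\le m}$.

**Theorem 3.1.** *Assume (D), and let $d\ge1$ be fixed with $\kappa<\kappa_d$.*

(a) *If $\Delta=o(\sqrt s)$ and $m=o((s/\Delta)^d)$, then $\mathrm{Adv}_\Delta\to0$.*

(b) *If also $\kappa>\kappa_{d+1}$ and $m\ge s^dL^{6d+13}$, then $\mathrm{Adv}_\Delta\to\infty$ for some $\Delta=O(L)$.*

**Comment.** For $\kappa_{d+1}<\kappa<\kappa_d$, the advantage at logarithmic degree passes from zero to infinity at $m=s^{d+o(1)}$. The hidden effects are centered given the design and have identity marginal covariance, so the usual exogeneity condition $E(b_i\mid Z_i)=0$ does not remove the difficulty.

Selection is at least as hard as this testing problem. Given a selected set $\hat S$, take one further cluster and check whether $|\hat S|=s$ and the residual sum of squares on $\hat S$ is at most $2n$. If $\hat S=S$, that sum is $\chi^2_{n-s}$ under $\mathbb P_S$. Under $\mathbb Q$ it is $(1+\varsigma^2)\chi^2_{n-s}$ for any selected set of size $s$. A consistent selector therefore gives a consistent test.

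## 4. Discussion

Under (A)–(D), cluster-by-cluster estimation does not need $q$ observations per cluster. After a selection step, any fixed multiple of $s$ greater than one is enough, and that step takes polynomial time and polynomially many clusters. The exponent in the number of clusters is asymptotic to $4/(\kappa-1)$ as $\kappa\downarrow1$. Theorem 3.1 shows that this exponent is intrinsic to low-degree detection.

Low-degree bounds are commonly taken as evidence of computational hardness, but they do not always predict it correctly [19]. We have not proved that every polynomial-time selector needs $s^d$ clusters. We also have not determined the exponent at the breakpoints $\kappa=\kappa_d$, and the logarithmic factors are far from optimized.

The Gaussian design is used in both bounds. For other designs, one may expect the breakpoints to come from the analogue of Lemma 2.1 for another limiting spectrum. Condition (C) is a real restriction as well. When $n<2s$, the spans of two disjoint sets of $s$ columns intersect nontrivially, so effects that depend on all the covariates can produce a signal lying in both. The thresholds for that larger model remain open.

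## Appendix A. Proofs

Positive constants $c,C$ may depend on $\kappa,d,K$ and may change from line to line. We take $s$ large, and "with high probability" means with probability tending to one. We use four standard facts.

**(F1)** If $G$ is an $n\times k$ standard Gaussian matrix with $k\le n$, its singular values lie in $[\sqrt n-\sqrt k-x,\sqrt n+\sqrt k+x]$ with probability at least $1-2e^{-x^2/2}$ [13].

**(F2)** Let $M=GG^T/n$ with $k/n\to\gamma\in(0,1)$. Let $f$ be a polynomial, possibly multiplied by the indicator of an interval. Then $n^{-1}E\operatorname{tr}f(M)\to\int f\,d\mu_\gamma$, and for fixed $\delta>0$,
$$P\Big(\Big|n^{-1}\operatorname{tr}f(M)-\int f\,d\mu_\gamma\Big|>\delta\Big)\le e^{-c_{f,\delta}n}.$$
This follows from the Marchenko–Pastur theorem [4], (F1), and concentration of Lipschitz spectral statistics [17], by approximating $f$ from above and below. The number of zero eigenvalues is exactly $n-k$.

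**(F3)** Let $\epsilon$ be the stacked error vector. For a fixed vector $a$ and a fixed matrix $\Gamma$, each of
$$|a^T\epsilon|\le C\|a\|\sqrt x,\qquad |\epsilon^T\Gamma\epsilon-\sigma^2\operatorname{tr}\Gamma|\le C(\|\Gamma\|_F\sqrt x+\|\Gamma\|x)$$
holds with probability at least $1-2e^{-x}$ [25]. These bounds pass from $\tilde\epsilon$ to $\epsilon$ because the $W_i$ have orthonormal columns.

**(F4)** A polynomial $f$ of degree at most $k$ in Gaussian variables satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$. Hence $P(|f|>x\|f\|_2)\le C_k\exp(-c_kx^{2/k})$ [18].

Assume (A)–(D) and $m\ge L^3$. By these facts, sub-Gaussian tails and Bernstein's inequality, the following event $\mathcal E$ has high probability:

- $\|Z_{ik}\|^2\le2n$, $\|\epsilon_i\|^2\le Cs$ and $b_{ik}^2\le CL$ for all $i,k$;
- all singular values of all $Z_{iS}$ lie in $[c\sqrt s,C\sqrt s]$;
- $m/2\le\sum_ib_{ik}^2\le Cm$ for all $k\in S$.

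For $A\subseteq S$, the norm of $(I-P_{iA})Z_ib_i$ is the minimum over $a$ of $\|Z_{iA}a+Z_{i,S\setminus A}b_{i,S\setminus A}\|$. So on $\mathcal E$,
$$cs\|b_{i,S\setminus A}\|^2\le\|(I-P_{iA})Z_ib_i\|^2\le Cs\|b_{i,S\setminus A}\|^2\qquad(A\subseteq S). \tag{A.1}$$

**Proof of Proposition 2.1.** Let $|A|=s$ and $h=|S\setminus A|\ge1$. There are at most $q^{2h}$ such sets for each $h$. Put $\xi_{iA}=(I-P_{iA})Z_ib_i$. By (C) and rotational invariance,
$$\|\xi_{iA}\|^2=\vartheta_{iA}\|(I-P_{i,A\cap S})Z_ib_i\|^2,$$
where, given the active columns and the effects, the $\vartheta_{iA}$ are independent $\mathrm{Beta}((n-s)/2,h/2)$ variables. If the norm on the right is zero, set $\vartheta_{iA}=1$.

Chi-square tail bounds give $P(\vartheta_{iA}<c)\le e^{-cs}$, uniformly in $h\le s$. The probability that some $A$ has at least $N_0$ clusters with $\vartheta_{iA}<c$ is at most $q^s(me^{-cs})^{N_0}$. This tends to zero for $N_0=\lceil CL\rceil$ with $C$ large. By (A.1), with high probability every $A$ therefore satisfies
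$$\Xi_A:=\sum_i\|\xi_{iA}\|^2\ge cs\,(mh/2-ChL^2)\ge cmsh.$$

Now
$$\mathrm{RSS}(A)-\mathrm{RSS}(S)=\Xi_A+2\sum_i\xi_{iA}^T\epsilon_i+\sum_i\epsilon_i^T(P_{iS}-P_{iA})\epsilon_i .$$
Each $P_{iS}-P_{iA}$ has trace zero, norm at most one and rank at most $2h$. Condition on the designs and effects, apply (F3) with $x=3hL$, and take a union bound. With high probability, for all $A\ne S$ the difference is at least
$$\Xi_A-C\sqrt{\Xi_AhL}-C(h\sqrt{mL}+hL)>0.\qquad\square$$

**Proof of Lemma 2.1.** The Jacobi matrix of $\mu_\gamma$ has diagonal $(\gamma,1+\gamma,1+\gamma,\dots)$ and off-diagonal entries $\sqrt\gamma$. It is the limit of the tridiagonal Wishart model [15].

Substitute $\zeta=(1+\gamma-x)/\sqrt\gamma$, which maps $I_\gamma$ onto $[-2,2]$. The law of $\zeta$ has the Jacobi matrix $\mathcal J$ with diagonal $(\sqrt\kappa,0,0,\dots)$ and off-diagonal entries one. Thus
$$\int f(\zeta)\,d\mu_\gamma=e_0^Tf(\mathcal J)e_0$$
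for polynomials $f$. The map $\varphi\mapsto v=\varphi(\mathcal J)e_0$ is a bijection from the polynomials of degree less than $r$ to the vectors supported on $\{0,\dots,r-1\}$.

We use the Markov–Lukács theorem [27]. A polynomial of degree at most $2r-1$ that is nonnegative on $[-2,2]$ is a sum of terms $(2\pm\zeta)\varphi^2$ with $\deg\varphi<r$. One of degree at most $2r$ is a sum of squares and of terms $(4-\zeta^2)\varphi^2$ with $\deg\varphi<r$. Nonzero squares have positive integral, so it suffices to examine the other terms.

For $d=2r-1$,
$$\int(2\pm\zeta)\varphi^2\,d\mu_\gamma=2\|v\|^2\pm v^T\mathcal Jv=\sum_{j\ge0}(v_j\pm v_{j+1})^2+(1\pm\sqrt\kappa)v_0^2 .$$
With the plus sign, this form is positive definite. With the minus sign, the sum is positive definite and its minimum for given $v_0$ is $v_0^2/r$. The form is therefore positive definite if $\sqrt\kappa<1+1/r$, and takes negative values if $\sqrt\kappa>1+1/r$.

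For $d=2r$,
$$\int(4-\zeta^2)\varphi^2\,d\mu_\gamma=4\|v\|^2-\|\mathcal Jv\|^2=\sum_{j\ge0}(v_j-v_{j+2})^2+2v_0^2+2v_1^2-(\sqrt\kappa\,v_0+v_1)^2 .$$
Let $a=\lceil r/2\rceil$ and $a'=\lfloor r/2\rfloor$. Minimizing over $v_2,v_3,\dots$ leaves
$$(2+1/a)v_0^2+(2+1/a')v_1^2-(\sqrt\kappa\,v_0+v_1)^2,$$
where $v_1$ is absent if $r=1$. By the Cauchy–Schwarz inequality, this is positive definite if
$$\frac{\kappa a}{2a+1}+\frac{a'}{2a'+1}<1,$$
and takes negative values if the inequality is strictly reversed. For either parity of $r$, the boundary is
$$\kappa=\frac{(2a+1)(a'+1)}{a(2a'+1)}=\frac{r+2}{r}.\qquad\square$$

**Proof of Theorem 2.1.** We show that, with high probability, no inactive index is selected and the procedure cannot stop at a proper subset of $S$.

*No inactive index is selected.* Define an oracle run in which Step 1 examines only indices and pairs in $S$, and Step 2 examines only sets $B\subseteq S$. Since $F_{w,B}$ depends only on $u$ and $(z_k)_{k\in B}$, this run is measurable with respect to $\mathcal F=\sigma(Y_i,Z_{iS}:i\le m)$. It visits at most $s+1$ states $A$. Given $\mathcal F$, at each such state the vectors $z_{ik}$ with $k\notin S$ are independent $\mathcal N(0,I_{n_A})$ vectors.

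A comparison in Step 1 that involves an inactive index concerns a conditionally Gaussian inner product. The probability that it raises a flag while all squared column norms are at most $2n$ is at most $2e^{-cL^2}$.

Next consider a state at which the oracle reaches Step 2, and suppose that the active columns have squared norms at most $2n$. Write
$$F_w=n^{v-j}(u^Tz_{k_1})(z_{k_j}^Tu)\prod_{a<j}z_{k_a}^Tz_{k_{a+1}} .$$
Hold $u=u_i$ and any subset of the active columns fixed, and let the other columns be independent Gaussians. Since Step 1 raised no flag, the factors have the following bounds in $L^{2(t+1)}$:

- $CL\rho$ for each of the two factors containing $u$;
- $CL\sqrt n$ for a factor with $k_a\ne k_{a+1}$;
- $Cn$ for a factor with $k_a=k_{a+1}$.

At least $v-1$ factors are of the second kind. Hölder's inequality gives
$$\|F_w\|_2\le C\rho^2L^{t+1}n^{(v-1)/2}\le C\rho^2L^{t+1}s^{d/2}. \tag{A.2}$$
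The component $F_{w,B}$ is a signed sum of at most $2^t$ partial integrals of $F_w$. By Jensen's inequality, (A.2) also bounds its conditional $L^2$ norm given $\mathcal F$.

If $B\not\subseteq S$, the summands of $\bar F_{w,B}$ are conditionally independent and centered. Their average is a polynomial of degree at most $2t$ in the inactive columns. By (F4) with $x=L^{2t}$, except with probability $Ce^{-cL^2}$,
$$|\bar F_{w,B}|\le C\rho^2L^{3t+1}(s^d/m)^{1/2}\le C\rho^2L^{-5/2}\le\rho^2L^{-2}.$$
There are only $q^{O(1)}$ comparisons along the oracle run. With high probability, none that involves an inactive column raises a flag. The actual run then equals the oracle run, by induction.

*The procedure does not stop early.* Choose $\kappa'\in(\kappa_t,\kappa)$ and put $\gamma'=1/\kappa'$. Shifting and scaling the polynomial in Lemma 2.1(b) gives $\pi(x)=\sum_{j\le t}\pi_jx^j$ such that
$$\int\pi\,d\mu_{\gamma'}=0,\qquad \pi\ge1\ \text{on a neighborhood of }I_{\gamma'}. \tag{A.3}$$

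Let $J_*$ consist of $S$ and $n$ fixed inactive indices. For every $A\subsetneq S$, fix a set $J_A$ with
$$S\setminus A\subseteq J_A\subseteq J_*\setminus A,\qquad |J_A|=\lfloor\gamma'n_A\rfloor .$$
This is possible because $(s-|A|)/n_A\le s/n\le\gamma'$. Note that $n_A\ge n-s\ge cs$. Put
$$M_i=n_A^{-1}\sum_{k\in J_A}z_{ik}z_{ik}^T,\qquad \tau_A=n_A^{-1}E\operatorname{tr}\pi(M_i).$$
For each fixed $A$, the $M_i$ are independent normalized Wishart matrices. By (F2), $\max_A|\tau_A|\to0$. By (F1) applied to the transposes of the $Z_{iJ_*}$, with high probability $\|M_i\|\le C$ for all $i$ and $A$.

Expand $\pi(M_i)$ into words and apply the Hoeffding decomposition. Since $E\pi(M_i)=\tau_AI$, we obtain the exact identity
$$\frac1m\sum_i\big\{u_i^T\pi(M_i)u_i-\tau_A\|u_i\|^2\big\}=\sum_{j=1}^t\frac{\pi_j}{n_A^j}\sum_{w\in J_A^j}n^{j-|T(w)|}\sum_{\emptyset\ne B\subseteq T(w)}\bar F_{w,B}. \tag{A.4}$$
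At most $Cn^v$ of these words have $v$ distinct letters. Hence the right side is at most $C\max_{w,B}|\bar F_{w,B}|$ in absolute value.

We now bound the left side from below, uniformly in $A$. Fix $\delta>0$. Call cluster $i$ regular for $A$ if $\pi\ge1$ at every nonzero eigenvalue of $M_i$ and $|\operatorname{tr}\pi(M_i)|\le\delta s$. By (F1) and (F2), a cluster is irregular for a fixed $A$ with probability at most $e^{-c_\delta s}$. For a sufficiently large constant $N_0=N_0(\delta)$,
$$2^s(me^{-c_\delta s})^{N_0}\to0.$$
So with high probability, every $A$ has at most $N_0$ irregular clusters.

Let $h=|S\setminus A|$. Write $u_i=\xi_i+U_i^T\epsilon_i$, where $\xi_i=U_i^TZ_ib_i$ lies in the range of $M_i$. On $\mathcal E$, (A.1) gives
$$\sum_i\|\xi_i\|^2\asymp msh,\qquad \max_i\|\xi_i\|^2+\rho^2\le CshL,\qquad \sum_i\|u_i\|^2\le Cmsh .$$
Consequently,
$$\sum_i\xi_i^T\pi(M_i)\xi_i\ge\sum_i\|\xi_i\|^2-CN_0shL\ge c_1msh,$$
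where $c_1>0$ does not depend on $\delta$.

Condition on the designs and effects. Apply (F3) with $x=s$, and take a union bound over the $2^s$ sets $A$. With high probability, for all $A$,
$$\Big|\sum_i\xi_i^T\pi(M_i)U_i^T\epsilon_i\Big|\le Cs\sqrt{mh},\qquad \Big|\sum_i\epsilon_i^TU_i\pi(M_i)U_i^T\epsilon_i\Big|\le C(\delta ms+N_0s+s\sqrt m).$$
Choose $\delta$ small relative to $c_1$. The left side of (A.4) is then at least $csh$. It follows that
$$\max_{w,B}|\bar F_{w,B}|\ge csh>\rho^2/L^2$$
for every $A\subsetneq S$. At each such state, either Step 1 or Step 2 raises a flag. Together with the first part, this gives $\hat S_d=S$. $\square$

**Proof of Lemma 3.1.** Let $\mathbf m=(\int x^k\,d\mu)_{k=0}^d$. Let $\mathcal C_N$ be the cone generated by the columns of $\bar V$ for the partition into $N$ intervals.

Suppose that $\mathbf m$ is not interior to $\mathcal C_N$ for any $N$. Separation gives polynomials $\pi_N$ of degree at most $d$, with coefficient vectors of norm one, such that $\int_{I_a}\pi_N\,d\mu\ge0$ for all $a$ and $\int\pi_N\,d\mu\le0$. A subsequence converges to a nonzero polynomial $\pi$. Since the intervals shrink, $\pi\ge0$ on $I_\gamma$. Also $\int\pi\,d\mu\le0$, contrary to Lemma 2.1(a).

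Thus $\mathbf m$ is interior to some $\mathcal C_N$, and the corresponding $\bar V$ has rank $d+1$. Subtracting a small positive multiple of the sum of its columns leaves $\mathbf m$ in the cone. This gives a strictly positive $\bar r$. $\square$

**Proof of Lemma 3.2.** Facts (F1) and (F2) control the extreme eigenvalues and the traces $\operatorname{tr}(\Pi_aM^k)$. Given $Z$, (F3) controls the deviations of $g^T\Pi_aM^kg$ from these traces. Since $V_{ka}=g^T\Pi_aM^kg/g^T\Pi_ag$, we obtain $P(\mathcal G^c)\le e^{-cs}$.

For small $\delta$, the matrix $V$ has rank $d+1$ on $\mathcal G_1$. Hence $\sum_{a\ge1}V_{ka}\eta_a=\mathbf 1\{k=0\}$ and $\eta_a=\bar\eta_a+O(\delta)$. On $\mathcal G$ we have $R_a(1)/n=\bar r_a+O(\delta)$ for $a\ge1$. By linearity, $R_a(\theta)\ge cs$ for $a\ge1$ and $0\le\theta\le1$. Also $R_0(\theta)=(1-\theta)R_0$.

Therefore (3.1) is well defined, $y_0=g$, and $y_1$ lies in the range of $Z$. Orthogonality of the spectral subspaces shows that, on $\mathcal G$,
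$$y_\theta^TM^ky_\theta\ \text{ is affine in }\theta\text{ for every }k\ge0,\text{ and constant for }k\le d. \tag{A.5}$$
In particular, $\|y\|^2=\|g\|^2\asymp s$ and $\|Z^+y\|^2=y^TM^+y/n\asymp1$ on $\mathcal G$. This gives $\varsigma^2\asymp s$, $\|b\|^2\le Cs$ and $E\|b\|^2=s$.

For orthogonal matrices $O$ and $O'$, replacing $(g,Z)$ by $(Og,OZO')$ replaces $y$ by $Oy$. Hence
$$(Oy,OZO')\overset{d}{=}(y,Z). \tag{A.6}$$
It follows that $b$ is spherically symmetric. Together with the bounds on $\|b\|$, this gives the assertions about its covariance and its sub-Gaussian norms. Finally, replacing $g$ by $-g$ changes the sign of $b$, so $E(b\mid Z)=0$. $\square$

The proof of Theorem 3.1 uses two more lemmas. The first is the main estimate. It extrapolates along the path (3.1) from a short initial segment on which the law is comparable to the Gaussian law. We keep $t=d+1$, assume $\Delta=o(\sqrt s)$, and write $\|f\|^2=Ef(g,Z)^2$.

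**Lemma A.1.** *Let $f$ be a polynomial on $\mathbb R^n\times\mathbb R^{n\times s}$ of total degree at most $\Delta$ and of degree at most $2\ell$ in $Z$. Then*
$$|Ef(y,Z)|\le C(16s)^{\ell/(2t)}\|f\|,$$
*where $C$ does not depend on $\ell$ or $\Delta$. If $\ell\le d$, then also $|Ef(y,Z)-Ef(g,Z)|\le e^{-cs}\|f\|$.*

**Proof.** Average $f$ over the group in (A.6). This preserves both expectations and the degree bounds, and does not increase $\|f\|$. So we may assume that $f$ is invariant.

By the first fundamental theorem for the orthogonal group, invariant tensors are spanned by pairings of their indices [29]. Hence $f$ is a linear combination of products of factors $\operatorname{tr}M^k$ and $y^TM^ky$, and in each product the exponents sum to at most $\ell$. At most $\lfloor\ell/t\rfloor$ of these exponents exceed $d$. By (A.5),
$$\Phi(\theta)=E\{f(y_\theta,Z)\mathbf 1_{\mathcal G}\}$$
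is a polynomial in $\theta$ of degree at most $k_0=\lfloor\ell/t\rfloor$.

We first dispose of $\mathcal G^c$. Expand $f$ in orthonormal Hermite polynomials of its first argument. Each has absolute value at most one at zero, so
$$Ef(0,Z)^2\le\binom{n+\Delta}{\Delta}\|f\|^2=e^{o(s)}\|f\|^2 .$$
The Cauchy–Schwarz inequality and Lemma 3.2 now give
$$|Ef(y,Z)-\Phi(1)|+|Ef(g,Z)-\Phi(0)|\le e^{-cs}\|f\|. \tag{A.7}$$
If $\ell\le d$, then $\Phi$ is constant, and the second assertion follows.

Next let $0\le\theta\le s^{-1/2}$. Condition on $\mathcal H=\sigma(Z,\omega_0,\dots,\omega_N)$, which determines $\mathcal G_1$ and $\eta$, and work on $\mathcal G_1$. The $R_a$ are then independent $\chi^2_{\nu_a}$ variables. Let $\psi$ be their joint density, and let $\mathcal B$ be the box that defines $\mathcal G$. The map $R\mapsto R(\theta)$ is linear with determinant $1-\theta$. The Cauchy–Schwarz inequality and a change of variables give
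$$\big|E\{f(y_\theta,Z)\mathbf 1_{\mathcal G}\mid\mathcal H\}\big|^2\le\frac{E\{f(g,Z)^2\mid\mathcal H\}}{1-\theta}\int_{\mathcal B}\frac{\psi(R)}{\psi(R(\theta))}\,\psi(R)\,dR. \tag{A.8}$$

For $R\in\mathcal B$, the segment from $R$ to $R(\theta)$ has length at most $C\sqrt s$, and all coordinates on it are at least $cs$. Since $\partial_a\log\psi=(\nu_a-2-R_a)/(2R_a)$,
$$\log\frac{\psi(R)}{\psi(R(\theta))}\le C+Cs^{-1/2}\sum_{a=0}^N|R_a-\nu_a| .$$
For $0\le\lambda\le1/4$, we have $Ee^{\lambda|\chi^2_\nu-\nu|}\le2e^{2\lambda^2\nu}$. As $N$ is fixed and $\nu_a\le Cs$, the integral in (A.8) is bounded by a constant. Thus $|\Phi(\theta)|\le C\|f\|$ on $[0,s^{-1/2}]$.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $k_0$ that is bounded by one on $[-1,1]$ is bounded by $(2x)^{k_0}$ at any $x\ge1$. Rescaling the interval yields $|\Phi(1)|\le C(4\sqrt s)^{k_0}\|f\|$. With (A.7), this proves the first assertion. $\square$

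Let $H_\alpha$ denote the orthonormal Hermite polynomials. Let $\chi_j$ be the sum of $\{EH_\alpha(y,Z)\}^2$ over the multi-indices with $1\le|\alpha|\le\Delta$ that involve only $y$ and the first $j$ columns of $Z$.

**Lemma A.2.** *For $0\le j\le\Delta$, we have $\chi_j\le e^{-cs}+Cj(\Delta/s)^d$.*

**Proof.** Coefficients of odd degree in $Z$ vanish by (A.6). By Lemma A.1 and duality, the nonconstant coefficients of degree at most $2d$ in $Z$ have squared sum at most $e^{-cs}$. Likewise, those of degree $2\ell$ in $Z$ have squared sum at most $C(16s)^{\ell/t}$. We show that the first $j$ columns carry only a small fraction of the latter sum.

Fix a multi-index $\alpha'$ for $y$. Define a tensor $\Lambda\in(\mathbb R^n\otimes\mathbb R^s)^{\otimes2\ell}$ as follows. Its entry at a sequence of matrix positions with multiplicities $\alpha$ is
$$\sqrt{\alpha!/(2\ell)!}\;E\{H_{\alpha'}(y)H_\alpha(Z)\}.$$
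Then $\|\Lambda\|^2$ is the squared sum of the corresponding coefficients. The same is true when both are restricted to the first $j$ columns.

Hermite tensors are orthogonally equivariant, so $\Lambda$ is $O(s)$-invariant by (A.6). Once its row indices are fixed, it is therefore a linear combination $\sum_{\mathfrak p}a_{\mathfrak p}\iota_{\mathfrak p}$. Here $\mathfrak p$ ranges over the pairings of $\{1,\dots,2\ell\}$, and $\iota_{\mathfrak p}$ is the associated product of Kronecker deltas. Let $G_k$ be the Gram matrix of these tensors in dimension $k$. The full squared norm is $a^TG_sa$, and the restricted squared norm is $a^TG_ja$.

We now use the near orthogonality of pairings, as in [20]. The entries of $G_k$ are nonnegative, and its diagonal entries equal $k^\ell$. By Wick's formula, each row sums to $k(k+2)\cdots(k+2\ell-2)$. Since $j\le\Delta$ and $2\ell\le\Delta$, Gershgorin's theorem gives
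$$\|G_j\|\le j(2\Delta)^{\ell-1},\qquad \lambda_{\min}(G_s)\ge s^\ell(2-e^{\ell^2/s})\ge s^\ell/2 .$$
The fraction carried by the first $j$ columns is thus at most $2j(2\Delta)^{\ell-1}s^{-\ell}$.

Sum over the row indices, $\alpha'$ and $\ell\ge t$, and put $x=(2\Delta/s)(16s)^{1/t}$. Since $t\ge2$, we have $x\le8\Delta/\sqrt s\to0$. Therefore
$$\chi_j\le e^{-cs}+\frac{Cj}{\Delta}\sum_{\ell\ge t}x^\ell\le e^{-cs}+Cj(\Delta/s)^{t-1}.\qquad\square$$

**Proof of Theorem 3.1.** (a) Under $\mathbb P$ we have $Y_i=\varsigma y^{(i)}+\epsilon_i$, where $y^{(i)}$ is the copy of $y$ in cluster $i$. Under $\mathbb Q$ we may write $Y_i=\varsigma g_i+\epsilon_i$. Integrating a polynomial over the errors preserves both expectations, and does not increase its degree or its null variance. It therefore suffices to treat the data $(y^{(i)},Z_i)_{i\le m}$ against a standard Gaussian null. For these data, the squared advantage is the squared sum of the nonconstant Hermite coefficients of degree at most $\Delta$.

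Consider a multi-index whose covariate columns, over all clusters, form a set $T$ of size $j\le\Delta$. Given $S$, its expectation vanishes unless $T\subseteq S$, which has probability at most $(s/q)^j$. If $T\subseteq S$, the expectation is a product over clusters. By (A.6), it does not depend on the rest of $S$. Since $q\ge s^2$,
$$\mathrm{Adv}_\Delta^2\le\sum_{j=0}^{\Delta}\binom qj\Big(\frac sq\Big)^{2j}\{(1+\chi_j)^m-1\}\le\sum_{j=0}^{\Delta}\frac{e^{m\chi_j}-1}{j!}.$$
Lemma A.2 and the assumption on $m$ give $m\chi_j\le\varepsilon_s(j+1)$ for a sequence $\varepsilon_s\to0$. The last sum is at most $\exp(\varepsilon_s+e^{\varepsilon_s})-e$, which tends to zero.

(b) Since $\kappa>\kappa_t$, we can choose $\pi$ as in (A.3) with $\gamma'=\gamma$. Use the statistics (2.2) at $A=\emptyset$. Let $M=Z_{1S}Z_{1S}^T/n$ and $\tau=n^{-1}E\operatorname{tr}\pi(M)=o(1)$.

We always have $|y^T\pi(M)y|\le Cs$. With high probability, $y^T\pi(M)y\ge\|y\|^2\ge cs$. Hence
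$$E_{\mathbb P_S}\{Y_1^T\pi(M)Y_1-\tau\|Y_1\|^2\}=\varsigma^2E\{y^T\pi(M)y-\tau\|y\|^2\}\ge cs^2 .$$
Identity (A.4) holds with $S$ in place of $J_A$. It shows that, for each $S$, some pair $(w,B)$ satisfies $|E_{\mathbb P_S}\bar F_{w,B}|\ge cs^2$.

Put $p=\lceil L\rceil$ and $f=\sum_{w,B}\bar F_{w,B}^{\,2p}$. This polynomial has degree $O(L)$, and Jensen's inequality gives $E_{\mathbb P}f\ge(cs^2)^{2p}$.

Under $\mathbb Q$, every $F_{w,B}$ is centered and has degree at most $2t+2$. Each fixed moment norm of $Y_1^TZ_{1k}$ is $O(s)$, so the Hölder argument for (A.2) gives $\|\bar F_{w,B}\|_2\le Cs^2(s^d/m)^{1/2}$. There are at most $Cq^t$ pairs $(w,B)$. By (F4),
$$(E_{\mathbb Q}f^2)^{1/2}\le Cq^t\big\{C(4p)^{t+1}s^2(s^d/m)^{1/2}\big\}^{2p}\le Cq^t(Cs^2/L)^{2p}.$$
Therefore $\mathrm{Adv}_\Delta\ge(cL)^{2p}/(Cq^t)-1\to\infty$ for $\Delta=4p(t+1)$. $\square$

## References

[1] M. Ahn, H.H. Zhang, W. Lu, Moment-based method for random effects selection in linear mixed models, Statistica Sinica 22 (2012) 1539–1562.

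[2] M. Arellano, S. Bonhomme, Identifying distributional characteristics in random coefficients panel data models, Review of Economic Studies 79 (2012) 987–1020.

[3] G. Arpino, R. Venkataramanan, Statistical-computational tradeoffs in mixed sparse linear regression, COLT 2023, arXiv:2303.02118.

[4] Z. Bai, J.W. Silverstein, Spectral Analysis of Large Dimensional Random Matrices, second ed., Springer, 2010.

[5] A.S. Bandeira, J. Banks, D. Kunisky, C. Moore, A.S. Wein, Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs, arXiv:2008.12237, 2020.

[6] A.S. Bandeira, D. Kunisky, A.S. Wein, Computational hardness of certifying bounds on constrained PCA problems, arXiv:1902.07324, 2019.

[7] J. Banks, S. Mohanty, P. Raghavendra, Local statistics, semidefinite programming, and community detection, SODA 2021.

[8] H.D. Bondell, A. Krishna, S.K. Ghosh, Joint variable selection for fixed and random effects in linear mixed-effects models, Biometrics 66 (2010) 1069–1077.

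[9] I. Botosaru, J.L. Powell, Correlated random coefficient distributions in linear panel models, arXiv:2605.21367, 2026.

[10] G. Chamberlain, Efficiency bounds for semiparametric regression, Econometrica 60 (1992) 567–596.

[11] Y. Chen, Y. Wang, G. Yu, Moment-based selection of multiresponse linear mixed-effects models, arXiv:2607.01971, 2026.

[12] Z. Chen, J. Li, K. Tian, Y. Zhu, Separating oblivious and adaptive models of variable selection, arXiv:2602.16568, 2026.

[13] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, pp. 317–366.

[14] I. Diakonikolas, D.M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, FOCS 2017.

[15] I. Dumitriu, A. Edelman, Matrix models for beta ensembles, Journal of Mathematical Physics 43 (2002) 5830–5847.

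[16] Y. Fan, R. Li, Variable selection in linear mixed effects models, Annals of Statistics 40 (2012) 2043–2068.

[17] A. Guionnet, O. Zeitouni, Concentration of the spectral measure for large matrices, Electronic Communications in Probability 5 (2000) 119–136.

[18] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[19] H. Jia, A. Vijayaraghavan, Low-degree method fails to predict robust subspace recovery, arXiv:2603.02594, 2026.

[20] D. Kunisky, C. Moore, A.S. Wein, Tensor cumulants for statistical inference on invariant distributions, FOCS 2024.

[21] D. Kunisky, A.S. Wein, A.S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636, 2019.

[22] S. Park, N.Y. Yu, H. Lee, An information-theoretic study for joint sparsity pattern recovery with different sensing matrices, IEEE Transactions on Information Theory 63 (2017) 5559–5571.

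[23] H. Peng, Y. Lu, Model selection in linear mixed effect models, Journal of Multivariate Analysis 109 (2012) 109–129.

[24] L. Ramesh, C.R. Murthy, H. Tyagi, Phase transitions for support recovery from Gaussian linear measurements, ISIT 2021, arXiv:2102.00235.

[25] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, Electronic Communications in Probability 18 (2013), no. 82.

[26] M. Stojnic, Block-length dependent thresholds in block-sparse compressed sensing, arXiv:0907.3679, 2009.

[27] G. Szegő, Orthogonal Polynomials, fourth ed., American Mathematical Society, 1975.

[28] J.A. Tropp, A.C. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, IEEE Transactions on Information Theory 53 (2007) 4655–4666.

[29] H. Weyl, The Classical Groups: Their Invariants and Representations, Princeton University Press, 1939.
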